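# The Size of Mechanisms in Discrete Simultaneous Equations Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Every discrete Bayesian belief network (BBN) can be rewritten as a system of equations with independent errors. We ask whether general systems, which may be implicit and contain feedback, can generate a distribution with smaller equations than any BBN needs. For almost every Markov random field on a graph $G$, with any finite state spaces, they cannot. Every uniquely solvable system that generates the field has an equation with at least $\mathrm{tw}(G)+1$ variables, where $\mathrm{tw}$ is treewidth, and a BBN attains this bound. If each variable has at least as many states as interaction terms, a BBN for the field fits inside the equations of every such system. There are exceptional distributions on which the saving from feedback is unbounded.

## 1 INTRODUCTION

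In the mechanism-based view of causality (Simon, 1953), a system is a collection of mechanisms, each described by an equation in a few variables. The equations have no direction of their own. Druzdzel and Simon (1993) connected this view with Bayesian belief networks (BBNs) by showing that every discrete BBN is equivalent to a system of equations with independent errors, one for each node and its parents. They remarked that the converse fails, because equations can form feedback loops.

The remark leaves open how much is gained by the loops. Consider binary variables on a large grid, each interacting with its four neighbors. A BBN for such a distribution typically needs nodes with many parents. One might blame acyclicity: the interactions are symmetric and local, so perhaps a system of symmetric, local equations would generate them directly. Our question is therefore the following. *How small can the mechanisms be that generate a given distribution, when arbitrary implicit equations and feedback are allowed?*

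Earlier work on feedback has concentrated on solvability and conditional independence. This includes work on explicit equations (Pearl & Dechter, 1996; Neal, 2000; Bongers *et al.*, 2021; Ferradini *et al.*, 2025) and on implicit ones (Blom *et al.*, 2021; Mooij, 2026). Closer to our question, Poole and Crowley (2013) exhibit obstacles to independent noise in discrete cyclic models. Richardson *et al.* (2024) derive an entropy inequality for the distributions that a cyclic structure can produce. In the acyclic case, the link between the size of conditional probability tables and treewidth is well understood, and Lin *et al.* (2026, Appendix A.1) prove a treewidth bound for sequential factorizations of ferromagnetic Ising models. Such arguments follow an ordering of the variables, which a system with feedback does not supply. We know of no earlier treewidth bound for such systems.

Our answer is that feedback almost never helps. For almost every Markov random field on a graph $G$, the largest equation must have at least $\mathrm{tw}(G)+1$ variables, which is exactly what the best BBN needs. This holds for all finite state spaces, any number of equations, and any functional forms. When the variables have enough states, we prove more: the variable sets of the equations already accommodate a BBN. That is a generic converse to the theorem of Druzdzel and Simon.

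Section 2 defines the models. Section 3 proves the treewidth bound, and Section 4 extracts a BBN from a system of equations. Section 5 shows that the words "almost every" cannot be removed.

## 2 DISCRETE SIMULTANEOUS EQUATIONS MODELS

Let $V$ be a finite set of variables. Each $v\in V$ has a finite set $X_v$ of at least two states. Write $X_S=\prod_{v\in S}X_v$ and $X=X_V$. A function on $X_S$ is also regarded as a function on $X$.

### 2.1 DETERMINATE SYSTEMS

**Definition 1 (determinate system)** *A system is a finite set of equations*
$$f_j(x_{S_j},\mathcal E_j)=0,\qquad j=1,\dots,m,$$
*with measurable $f_j$ and independent errors $\mathcal E_j$. It is determinate if, with probability one, it has exactly one solution in $X$. It then generates the distribution of that solution. The set $S_j\subseteq V$ is the scope of equation $j$, and $\max_j|S_j|$ is the width of the system.*

The scopes are the rows of the structure matrix of Druzdzel and Simon. We do not require $m=|V|$, or that any subsystem be uniquely solvable. Their representability theorem turns a BBN into a determinate system whose scopes are the *families* of the BBN, a family being a node together with its parents.

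**Example:** Take three ternary variables and, modulo 3,
$$x_1+x_2=\mathcal E_1,\qquad x_2+x_3=\mathcal E_2,\qquad x_3+x_1=\mathcal E_3 .$$
The determinant is 2, so the system is determinate. It has width two and generates $p_1(x_1+x_2)\,p_2(x_2+x_3)\,p_3(x_3+x_1)$, where $p_j$ is the distribution of $\mathcal E_j$. If the $p_j$ are positive and not uniform, no two variables are independent given the third. Every BBN for this distribution then has a family of size three. □

Equations with the same scope can be replaced by their conjunction, so we assume that the scopes are distinct. For each value of its error, equation $j$ defines a table $R:X_{S_j}\to\{0,1\}$ that marks its solutions. Let $\mathcal R_j$ be the set of tables that occur with positive probability. We call the list of pairs $(S_j,\mathcal R_j)$ the *frame* of the system.

There are finitely many frames on $X$. Given the frame of a determinate system, any probabilities on the sets $\mathcal R_j$ yield another determinate system. Hence the distributions generated by systems of width at most $k$ form a compact set.

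For a field $K\supseteq\mathbb Q$, let $A_j(K)$ be the set of combinations $\sum_{R\in\mathcal R_j}c_RR$ with $c_R\in K$ and $\sum_R c_R=1$. Let $D_j(K)$ be the set of those with $\sum_R c_R=0$.

**Lemma 1 (normalization)** *A determinate system generates $P=\prod_j\phi_j$, with nonnegative $\phi_j\in A_j(\mathbb R)$. Moreover, for all $\alpha_j\in A_j(K)$,*
$$\sum_{x\in X}\prod_j\alpha_j(x)=1. \tag{1}$$
*The sum becomes $0$ if one or more of the $\alpha_j$ are replaced by members of $D_j(K)$.*

**Proof:** Let $\phi_j(x)$ be the probability that $x$ satisfies equation $j$. The product formula follows from independence and uniqueness.

Each choice of tables $R_j\in\mathcal R_j$ occurs with positive probability and so has exactly one solution. This gives (1) for $\alpha_j=R_j$, and the rest follows by multilinearity. □

The product formula is known for explicit equations (see Ferradini *et al.*, 2025). Our arguments rest on (1), which says that the factors can be changed separately without any renormalization.

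### 2.2 RANDOM FIELDS AND TREEWIDTH

Let $T_1,\dots,T_r$ be nonempty sets with union $V$, called *terms*. Their *log-linear model* consists of the distributions
$$P_\theta(x)\propto\exp\sum_k\theta_k(x_{T_k}),$$
where the $\theta_k$ are arbitrary real tables. "Almost every" refers to Lebesgue measure on $\theta$. The *graph* $G$ of the model joins two variables when they share a term. Taking the edges or the cliques of a graph as terms gives the usual Markov random fields.

A *tree decomposition* of $G$ is a tree whose nodes carry subsets of $V$, called bags. Each edge of $G$ must lie in a bag, and the bags containing any given variable must form a nonempty subtree. The *treewidth* $\mathrm{tw}(G)$ is the least possible size of the largest bag, minus one.

A *bramble* is a nonempty collection of nonempty connected sets of vertices, any two of which intersect or are joined by an edge. A set *covers* a bramble if it meets every member. We use three known facts.

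* **(F1)** Given a tree decomposition of $G$, every $P_\theta$ has a BBN each of whose families lies in a bag (Lauritzen, 1996).
* **(F2)** A chordal graph has a tree decomposition whose bags are cliques (Lauritzen, 1996).
* **(F3)** $G$ has a bramble that no set of at most $\mathrm{tw}(G)$ vertices covers (Seymour & Thomas, 1993).

For $C\subseteq V$, let $\partial C$ be the set of vertices outside $C$ that have a neighbor in $C$.

## 3 THE SIZE OF MECHANISMS

The idea of this section is that the equations must jointly divide by the normalizing constant, and small equations cannot do so. We first describe the irreducible factors of partial sums of the normalizing constant (Lemma 2). We then show that the zeros and poles of a single $\phi_j$ lie on such factors (Lemma 3). Finally, a bramble gives a way of counting zeros and poles under which every small equation contributes nothing (Theorem 1).

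Fix a reference configuration $o\in X$. The *deviation* of $x$ is $\{v:x_v\ne o_v\}$. If $x$ and $x'$ have disjoint deviations, let $x\vee x'$ agree with $x$ on the deviation of $x$ and with $x'$ elsewhere.

**Definition 2 (interaction)** *A positive distribution $P$ interacts along $G$ if*
$$P(o)P(x\vee x')\ne P(x)P(x')$$
*whenever the deviations of $x$ and $x'$ are disjoint and joined by an edge of $G$.*

Fix such a $P$, and let $K_0\subseteq\mathbb R$ be the field generated by its values. For each variable $v$, introduce a *block* of indeterminates $z_{v,a}$, $a\in X_v$. Put
$$z^x=\prod_v z_{v,x_v},\qquad Z_L=\sum_{x\in L}P(x)z^x\quad(L\subseteq X),\qquad P_z(x)=\frac{P(x)z^x}{Z_X}.$$
For positive $z$, the distribution $P_z$ is $P$ under external fields. It depends only on the ratios $y_{v,a}=z_{v,a}/z_{v,o_v}$, $a\neq o_v$. For a polynomial $p$ in $z$, let $C(p)$ be the set of variables whose blocks occur in $p$.

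**Lemma 2 (factors)** *Let $L\subseteq X$ contain $o$, and suppose that membership in $L$ depends only on $x_S$. Let $p$ be an irreducible factor of $Z_L$ in $K_0[z]$. Then $p$ is homogeneous of degree one in each block that occurs in it. If $p$ is a monomial, then $C(p)\subseteq S$. Otherwise $\partial C(p)\subseteq S$.*

**Proof:** $Z_L$ is homogeneous of degree one in each block, and factors of homogeneous polynomials are homogeneous. So, with $C=C(p)$, we have $Z_L=pq$, where
$$p=\sum_{a\in X_C}p_az^a,\qquad q=\sum_{b\in X_{V\setminus C}}q_bz^b .$$
Comparing coefficients, $p_aq_b$ equals $P(a,b)$ for $(a,b)\in L$ and is zero otherwise. Thus $L=L_1\times L_2$, where $L_1$ and $L_2$ are the supports of the two coefficient arrays.

Call $u$ *pinned* if $x_u=o_u$ throughout $L$. Pinned variables belong to $S$. If $p$ is a monomial, every variable of $C$ is pinned, so $C\subseteq S$.

Suppose that $p$ is not a monomial. Then no $u\in C$ is pinned, since otherwise $z_{u,o_u}$ would divide the irreducible $p$. Let $w\in\partial C$ be adjacent to $u\in C$, and suppose that $w$ is not pinned. Choose $a\in L_1$ with $a_u\ne o_u$ and $b\in L_2$ with $b_w\ne o_w$. For $x=(a,o_{V\setminus C})$ and $x'=(o_C,b)$, the product form on $L$ gives $P(o)P(x\vee x')=P(x)P(x')$. This contradicts Definition 2. So $w$ is pinned and belongs to $S$. □

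Let $\Omega$ be the field of Puiseux series in $\varepsilon$ over an algebraically closed field of characteristic zero. Write $\operatorname{ord}$ for the least exponent of a series, with $\operatorname{ord}0=\infty$. The next lemma is related to the resonance conditions for critical points of products of linear forms (Varchenko, 1995).

**Lemma 3 (zeros and poles)** *Fix the frame of a determinate system. Suppose that $\phi_i\in A_i(\Omega)$ satisfy $\prod_i\phi_i(x)=c\,Q(x)\ne0$ for all $x$, where $c,Q(x)\in\Omega$ and $\operatorname{ord}Q(x)\ge0$. Fix $j$ and $s\ne0$, and let $L=\{x:\operatorname{ord}\phi_j(x)=s\}$. Then*
$$\operatorname{ord}\sum_{x\in L}Q(x)>0 .$$

**Proof:** Let $w(x)$ be the coefficient of $\varepsilon^s$ in $\phi_j(x)$. Write $\phi_j=\sum_Rc_RR$ with $\sum_R c_R=1$. Since $s\ne0$, the coefficients of $\varepsilon^s$ in the $c_R$ sum to zero, so $w\in D_j(\Omega)$. Lemma 1 gives $\sum_xw(x)\prod_{i\ne j}\phi_i(x)=0$. Multiplying by $\varepsilon^s/c$, we obtain
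$$\sum_xQ(x)\,\frac{\varepsilon^sw(x)}{\phi_j(x)}=0 .$$
The fraction is zero if $\operatorname{ord}\phi_j(x)>s$, and has positive order if $\operatorname{ord}\phi_j(x)<s$. For $x\in L$ it is $1$ plus a series of positive order. The claim follows. □

**Theorem 1 (brambles)** *Let $P$ interact along $G$. There is a nonzero polynomial $h\in K_0[y]$ with the following property. If $z$ is positive, $h(y)\ne0$, and a determinate system generates $P_z$, then every bramble of $G$ is covered by the scope of a single equation.*

**Proof:** Fix the frame of a determinate system and a bramble $\mathcal B$ that none of its scopes covers. Consider the conditions
$$\prod_j\phi_j(x)=P_z(x)\quad(x\in X),\qquad \phi_j=\sum_{R\in\mathcal R_j}c_{jR}R,\qquad\sum_Rc_{jR}=1, \tag{2}$$
as polynomial equations in the unknowns $c_{jR}$ over $K_0(y)$.

It suffices to show that (2) has no solution in any finite extension of $K_0(y)$. To see this, multiply the first equations by $Z_X/z^o$, so that all coefficients lie in $K_0[y]$. If there is no such solution, the Nullstellensatz expresses $1$ as a combination of these equations. Clearing denominators gives a nonzero member of $K_0[y]$ that vanishes wherever (2) has a real solution. By Lemma 1, it vanishes whenever a system with this frame generates $P_z$. We then take for $h$ the product over the finitely many frames that leave some bramble uncovered.

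Suppose, then, that (2) has a solution in an extension $K$ of $K_0(y)$ of degree $d$. Let $N_j\in K_0(y)$ be the field norm of $\phi_j(o)$. Then
$$\prod_jN_j=P_z(o)^d. \tag{3}$$

For an irreducible $p\in K_0[z]$, taken up to a constant factor, put $\tau(p)=1$ if $p$ is not a monomial and $C(p)$ contains a member of $\mathcal B$. Otherwise put $\tau(p)=0$. For nonzero $N\in K_0(z)$, let
$$\tau(N)=\sum_p\tau(p)\operatorname{ord}_pN,$$
where $\operatorname{ord}_pN$ is the exponent of $p$ in $N$. This count is additive over products. We evaluate it on both sides of (3).

*The right side has negative count.* Take $B\in\mathcal B$, a vertex $v\in B$, and the irreducible factor $p$ of $Z_X$ with $v\in C(p)$. By Lemma 2 with $S=\emptyset$, this $p$ is not a monomial and $\partial C(p)=\emptyset$. Since $B$ is connected, $B\subseteq C(p)$. Hence $\tau(P_z(o))=-\tau(Z_X)\le-1$.

*Each $N_j$ has count zero.* Choose $B_j\in\mathcal B$ disjoint from $S_j$, and a vertex $v_j\in B_j$. Let $p$ be irreducible with $\operatorname{ord}_pN_j\ne0$.

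The completion of $K_0(z)$ at $p$ is a field of Laurent series over its residue field. Puiseux series over the algebraic closure of that residue field form an algebraically closed field $\Omega$ (Serre, 1979, II.4 and IV.2). So $K_0(z)$ embeds in $\Omega$, with $\operatorname{ord}$ extending $\operatorname{ord}_p$.

The norm $N_j$ is the product of $\sigma\phi_j(o)$ over the $d$ embeddings $\sigma:K\to\Omega$ that fix $K_0(y)$. For one of them, therefore, $s=\operatorname{ord}\sigma\phi_j(o)$ is nonzero. Apply Lemma 3 to the tables $\sigma\phi_i$, with $Q(x)=P(x)z^x$ and $c=1/Z_X$. It shows that $p$ divides $Z_L$, for a set $L\ni o$ that depends only on $x_{S_j}$. Lemma 2 now applies with $S=S_j$.

We claim that $\tau(p)$ equals the degree of $p$ in the block of $v_j$. If $p$ is a monomial, then $C(p)\subseteq S_j$ and both numbers are zero. Otherwise $\partial C(p)\subseteq S_j$, so the connected set $B_j$ avoids $\partial C(p)$. There are two cases.

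* $B_j\subseteq C(p)$. Both numbers are one.
* $B_j$ avoids $C(p)\cup\partial C(p)$. No subset of $C(p)$ meets $B_j$ or is adjacent to it, so no member of $\mathcal B$ lies in $C(p)$. Both numbers are zero.

It follows that scaling the block of $v_j$ by $\lambda$ multiplies $N_j$ by $\lambda^{\tau(N_j)}$. But $N_j$ is a function of the ratios $y$ and is unchanged by this scaling. So $\tau(N_j)=0$.

The two counts contradict (3). □

**Theorem 2 (least width)** *For almost every distribution in a log-linear model with graph $G$, the least width of a determinate system that generates it is $\mathrm{tw}(G)+1$. This width is attained by a BBN.*

**Proof:** The upper bound follows from (F1) and the representability theorem. By Theorem 1 and (F3), the lower bound holds for $P_z$, for almost all $z$, whenever $P$ interacts along $G$.

Almost every $P_\theta$ does interact along $G$. For $x,x'$ as in Definition 2,
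$$\log\frac{P_\theta(o)P_\theta(x\vee x')}{P_\theta(x)P_\theta(x')}$$
is a linear form in $\theta$. Some term $T_k$ meets both deviations, and the coefficient of $\theta_k(o_{T_k})$ is then $1$. So the form vanishes only on a hyperplane.

Let $\Theta$ be the closed set of $\theta$ for which a smaller width suffices. Multiplying by $z^x$ translates $\theta$: it adds $\log z_{v,x_v}$ to one fixed table containing $v$, for each $v$. We have shown that for almost every $\theta$, almost every such translate lies outside $\Theta$. By Fubini's theorem some translate of $\Theta$ is null, and so $\Theta$ is null. □

By compactness, these distributions are not even limits of distributions generated with smaller width.

**Example:** A ferromagnetic Ising model, $P(x)\propto\exp\sum_{uv\in G}J_{uv}x_ux_v$ on $\{0,1\}^V$ with all $J_{uv}>0$, interacts along $G$ for $o=0$. Its least width is therefore $\mathrm{tw}(G)+1$ for *every* choice of couplings and almost all external fields.

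For an explicit case, take the $n\times n$ grid with $n\ge2$, which has treewidth $n$. Assign distinct primes $\ell_v$ to its vertices and consider the distribution proportional to
$$\exp\Big(\sum_{uv\in G}x_ux_v+\sum_v\sqrt{\ell_v}\,x_v\Big).$$
Here $K_0\subseteq\mathbb Q(e)$. The numbers $y_v=e^{\sqrt{\ell_v}}$ are algebraically independent over $\mathbb Q(e)$ by the Lindemann–Weierstrass theorem, so $h(y)\ne0$. Every determinate system that generates this distribution has an equation in at least $n+1$ variables. □

Theorem 1 also decides when the terms of a model can themselves serve as mechanisms. A model is *decomposable* if $G$ is chordal and every clique of $G$ lies in a term.

**Theorem 3 (terms as mechanisms)** *If a log-linear model is decomposable, every member is generated by a determinate system each of whose scopes lies in a term. If it is not decomposable, almost no member is.*

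**Proof:** The first claim follows from (F1) and (F2). For the second, by Theorem 1 and the Fubini argument above, it suffices to find a bramble that no term covers.

If some clique lies in no term, take its single vertices. Otherwise $G$ has a chordless cycle of length at least four. Take two adjacent vertices of the cycle as two members, and the rest of the cycle as the third. A term covering this bramble would contain three pairwise adjacent vertices of the cycle, which is impossible. □

Decomposability also characterizes the undirected graphical models with rational maximum likelihood estimates (Geiger *et al.*, 2006), and balances of zeros and poles appear in the theory of such estimates (Huh, 2014). Our factors $\phi_j$ are not assumed to be rational in the distribution, which is why the proof takes norms.

## 4 RECOVERING A BELIEF NETWORK

Theorem 2 compares sizes. We now look for a BBN inside the given structure matrix. We first show that each factor $\phi_j$ is determined by the marginal on its own scope (Lemma 4). We then expand around independence and read a tree decomposition off the nonzero coefficients (Theorem 4).

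**Lemma 4 (locality)** *Fix the frame of a determinate system that generates a positive distribution. There are real analytic maps $\Phi_j$, from positive functions on $X_{S_j}$ to positive members of $A_j(\mathbb R)$, such that every positive $P$ generated with this frame satisfies*
$$P=\prod_j\Phi_j(P_{S_j}), \tag{4}$$
*where $P_{S_j}$ is the marginal on $S_j$.*

**Proof:** Fixing positive values of the other factors in (1) shows that $A_j(\mathbb R)$ satisfies a linear equation with positive coefficients. Its nonnegative part is therefore compact.

For positive $\mu$, the function $\sum_a\mu(a)\log\alpha(a)$ is strictly concave on the positive part of $A_j(\mathbb R)$ and tends to $-\infty$ at its boundary. Let $\Phi_j(\mu)$ be the unique maximizer. It is the only positive $\alpha\in A_j(\mathbb R)$ with
$$\sum_a\mu(a)\frac{w(a)}{\alpha(a)}=0\qquad\text{for all }w\in D_j(\mathbb R). \tag{5}$$
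The Hessian is negative definite, so $\Phi_j$ is analytic by the implicit function theorem.

If $P=\prod_i\phi_i$, $\mu=P_{S_j}$ and $\alpha=\phi_j$, the left side of (5) equals $\sum_xw(x)\prod_{i\ne j}\phi_i(x)$. This is zero by Lemma 1. Hence $\phi_j=\Phi_j(P_{S_j})$. □

The perturbation in the next proof is a probabilistic analogue of the parity constraints used in lower bounds for local consistency (Atserias *et al.*, 2007).

**Theorem 4 (generic converse)** *Consider a log-linear model in which each variable has at least as many states as there are terms containing it. Almost every member $P$ has the following property. Whenever a determinate system generates $P$, there is a BBN for $P$ each of whose families lies in the scope of a single equation of that system.*

**Proof:** There are finitely many frames. By (F1), it suffices to take a frame that generates $P_\theta$ for a set of $\theta$ of positive measure, and to construct a tree decomposition of $G$ whose bags lie in its scopes. For such a frame, analyticity makes (4) hold for $P_\theta$ at every real $\theta$, and hence as an identity of Taylor series at every point.

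We treat one connected component of $G$ at a time and join the resulting trees at the end. Let $T_k$, $k\in I$, be the terms in the component, and let $d_v$ be the number of them that contain $v$. If $d_v=1$, add the term $\{v\}$, which does not change the model. Thus $2\le d_v\le|X_v|$.

*The perturbation.* Choose a positive product distribution $P^0$ on $X$, and functions $g_v:X_v\to\mathbb C$ such that $g_v$ is uniform on the $d_v$-th roots of unity under $P^0$. This is possible because $d_v\le|X_v|$. The distribution $P^0$ belongs to the model. Write $E$ for expectation under it.

Add $t_k\chi_k$ to the table $\theta_k$ of $P^0$, where $\chi_k=\prod_{v\in T_k}g_v$. We compute with power series in the $t_k$, modulo all the squares $t_k^2$.

For $F\subseteq I$, put $t^F=\prod_{k\in F}t_k$ and $\chi_F=\prod_{k\in F}\chi_k$. Let the *border* $b(F)$ be the set of variables that occur both in a term indexed by $F$ and in a term indexed by $I\setminus F$. The powers $g_v,\dots,g_v^{d_v-1}$ have mean zero, and $g_v^{d_v}=1$. Consequently
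$$E[\chi_F\mid x_S]=\begin{cases}\chi_F&\text{if }b(F)\subseteq S,\\0&\text{otherwise.}\end{cases}$$
By connectedness, only $\emptyset$ and $I$ have empty border. The perturbed distribution and its marginals are therefore
$$P^t=\frac{P^0\prod_k(1+t_k\chi_k)}{1+t^I},\qquad P^t_{S_j}=\frac{P^0_{S_j}}{1+t^I}\sum_{F:\,b(F)\subseteq S_j}t^F\chi_F .$$

The monomials $t^F$ with $b(F)\subseteq S_j$ span a subring, because $b(F\cup F')\subseteq b(F)\cup b(F')$. Substituting into the Taylor series of $\Phi_j$ gives
$$\Phi_j(P^t_{S_j})=\phi_j^0\Big(1+\sum_{F\ne\emptyset}t^Fu_{jF}\Big),$$
where $\phi_j^0=\Phi_j(P^0_{S_j})$, each $\phi_j^0u_{jF}$ belongs to $D_j(\mathbb C)$, and
$$u_{jF}\ne0\quad\Longrightarrow\quad b(F)\subseteq S_j. \tag{6}$$
Since $P^0=\prod_j\phi_j^0$, Lemma 1 gives
$$E[u_{jF}]=0,\qquad E[u_{iF}\,\overline{u_{jF}}]=0\quad(i\ne j). \tag{7}$$
Dividing (4) by $P^0$ and taking logarithms, we obtain
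$$\sum_j\log\Big(1+\sum_{F\ne\emptyset}t^Fu_{jF}\Big)=\sum_kt_k\chi_k-t^I. \tag{8}$$

*The tree.* Say that $F$ *splits* if, for some $j$, it has a partition into nonempty sets $F_1,\dots,F_l$ with $l\ge2$ and all $u_{jF_i}\ne0$. If $F$ does not split, the coefficient of $t^F$ on the left of (8) is $\sum_ju_{jF}$.

The set $I$ splits. Otherwise $\sum_ju_{jI}=-1$, whereas this sum has mean zero by (7).

If $F\ne I$ has at least two elements and does not split, then $\sum_ju_{jF}=0$. By the orthogonality in (7), every $u_{jF}$ is then zero. So each part of a splitting is a singleton or splits in turn.

Splitting repeatedly yields a tree with root $I$ whose leaves are the singletons. Give an inner node with children $F_1,\dots,F_l$ the bag $b(F_1)\cup\dots\cup b(F_l)$. By (6), this bag lies in a scope. Give the leaf $\{k\}$ the bag $b(\{k\})$, which equals $T_k$ because all $d_v\ge2$. It lies in the bag of its parent, and so in a scope.

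Every edge of the component lies in a leaf bag. Fix a variable $v$, and consider the smallest subtree joining the leaves whose terms contain $v$. The link from a node $F$ to its parent belongs to this subtree exactly when $v\in b(F)$. An inner node belongs to it exactly when the link from one of its children does. So the subtree consists of precisely the nodes whose bags contain $v$, and we have a tree decomposition. □

The hypothesis covers, for example, pairwise models on cycles with any state spaces, and on square grids with at least four states. We do not know whether it can be dropped. Theorems 1–3 do not need it.

## 5 EXCEPTIONAL DISTRIBUTIONS

In the example of Section 2.1, feedback saves one variable per equation. On suitable exceptional distributions the saving is unbounded. The halving step in the proof is borrowed from width lower bounds in proof complexity (Ben-Sasson & Wigderson, 2001).

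**Theorem 5 (unbounded saving)** *For every $k\ge1$ there is a determinate system of width three, with binary variables and as many equations as variables, that generates a positive distribution for which every BBN has a node with more than $k$ parents.*

**Proof:** Free groups are residually finite 2-groups (Iwasawa, 1943). So there is a finite 2-group $\Gamma$ with elements $a,b$ such that no nonempty reduced word in $a,b$ of length at most $4k$ equals $1$. Take the equations
$$x_\gamma+x_{\gamma a}+x_{\gamma b}=\mathcal E_\gamma\pmod 2,\qquad\gamma\in\Gamma .$$
Their matrix represents multiplication by $1+a+b$ in the group algebra $\mathbb F_2[\Gamma]$. It is invertible, because $a+b$ lies in the augmentation ideal, which is nilpotent for a 2-group. The system is therefore determinate. Its distribution is positive if all $\pi_\gamma=\Pr(\mathcal E_\gamma=1)$ lie in $(0,1)$.

*Short sums of rows have many ones.* A cycle through $l$ rows in the row–variable incidence graph gives a relation $s_1s_2^{-1}\cdots s_{2l-1}s_{2l}^{-1}=1$, with $s_i\in\{1,a,b\}$ and consecutive $s_i$ distinct. Deleting the letters equal to $1$ leaves a nonempty reduced word, so $l>2k$.

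Any $l$ rows with $1\le l\le2k$ thus span a forest with $3l$ edges, and involve at least $2l+1$ variables. If $n_1$ of these variables occur only once, then $2(2l+1)-n_1\le3l$. Hence the sum of the $l$ rows has at least $l+2$ ones.

*Some short sum lies in a family.* Suppose the conclusion fails for all $\pi\in(0,1)^\Gamma$. Then one acyclic graph with at most $k$ parents per node serves for a set of $\pi$ of positive measure. Its conditional independences are polynomial equations in $\pi$, so they hold throughout $[0,1]^\Gamma$. Order the variables compatibly with this graph.

For a nonempty set $J$ of rows, let $w(J)$ be the nonzero vector in their span whose last one comes earliest. It is unique, since the sum of two such vectors would end earlier. Let $v$ be the position of its last one.

Put $\pi_\gamma=0$ on $J$ and $\pi_\gamma=1/2$ elsewhere. The solution is then uniform on the kernel of the rows in $J$. The variables before $v$ are independent and uniform, and $x_v$ is the sum of the other variables in the support of $w(J)$. All of these must be parents of $v$. So $w(J)$ has at most $k+1$ ones.

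Call $J$ *critical* if $w(J)$ is the sum of all the rows in $J$. The set of rows that sum to the first unit vector is critical. It has more than $2k$ members, by the bound on short sums.

Let $J$ be critical with $|J|\ge2$. Among the vectors in its span other than $0$ and $w(J)$, take one, $w'$, whose last one comes earliest. Then $w'+w(J)$ has the same last position, and these two vectors are sums over complementary proper subsets of $J$. We may therefore assume that $w'$ is the sum over a set $J'\subsetneq J$ with $|J'|\ge|J|/2$. The rows are independent, so the span of $J'$ does not contain $w(J)$. Thus $w(J')=w'$, and $J'$ is critical.

Repeating this step produces a critical $J$ with $k<|J|\le2k$. Then $w(J)$ has at least $k+3$ ones, a contradiction. □

The other assumptions of Theorem 2 also matter.

* **Finite state spaces.** On a cycle of length at least three, the Gaussian equations $x_i=\beta_ix_{i-1}+\mathcal E_i$, with error precisions $\lambda_i$, give precision matrix entries $-\lambda_i\beta_i$ and $\lambda_i+\lambda_{i+1}\beta_{i+1}^2$. This map has an invertible derivative at $\beta=0$. So an open set of Gaussian fields on the cycle is generated with width two.
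* **Existence of a solution.** Suppose one may condition on solvability, as Ferradini *et al.* (2025) do. Then uniform proposals $x_v=\mathcal E_v$, with one independent acceptance test for each term, generate every member of a log-linear model.
* **No hidden variables other than the errors.** One hidden variable that records the whole configuration allows width two for every distribution.

## 6 CONCLUSION

Simultaneous equations are a more general language than BBNs, and particular distributions have far smaller mechanisms when feedback is allowed. For discrete variables with independent errors, such distributions are exceptional. For almost every Markov random field, the smallest possible size of the largest mechanism is the treewidth plus one, and a BBN achieves it. With enough states per variable, every structure matrix that generates such a field accommodates a BBN for it.

This limits a natural causal reading of undirected models. Outside the decomposable case, the local terms of a generic field cannot be interpreted as autonomous mechanisms that jointly determine the state. A local account of such a field needs something further, such as hidden variables, dependent errors, selection, or a rule for choosing among several solutions.

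### References

Atserias, A., Bulatov, A., & Dalmau, V. (2007). On the power of $k$-consistency. *Proc. ICALP*.

Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow: resolution made simple. *Journal of the ACM*, 48.

Blom, T., van Diepen, M. M., & Mooij, J. M. (2021). Conditional independences and causal relations implied by sets of equations. *Journal of Machine Learning Research*, 22.

Bongers, S., Forré, P., Peters, J., & Mooij, J. M. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49.

Druzdzel, M. J., & Simon, H. A. (1993). Causality in Bayesian belief networks. *Proc. UAI*.

Ferradini, C., Gitton, V., & Vilasini, V. (2025). Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171.

Geiger, D., Meek, C., & Sturmfels, B. (2006). On the toric algebra of graphical models. *Annals of Statistics*, 34.

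Huh, J. (2014). Varieties with maximum likelihood degree one. *Journal of Algebraic Statistics*, 5.

Iwasawa, K. (1943). Einige Sätze über freie Gruppen. *Proc. Imperial Academy Tokyo*, 19.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lin, N., Smith, A., & Zhao, Y. Q. (2026). Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.

Mooij, J. M. (2026). Causal reasoning with bipartite graphical causal models. arXiv:2608.19831.

Neal, R. M. (2000). On deducing conditional independence from d-separation in causal graphs with feedback. *Journal of Artificial Intelligence Research*, 12.

Pearl, J., & Dechter, R. (1996). Identifying independencies in causal graphs with feedback. *Proc. UAI*.

Poole, D., & Crowley, M. (2013). Cyclic causal models with discrete variables: Markov chain equilibrium semantics and sample ordering. *Proc. IJCAI*.

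Richardson, O. E., Peters, S., & Halpern, J. Y. (2024). Qualitative mechanism independence. *Proc. NeurIPS*.

Serre, J.-P. (1979). *Local Fields*. Springer.

Seymour, P. D., & Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory B*, 58.

Simon, H. A. (1953). Causal ordering and identifiability. In Hood & Koopmans (Eds.), *Studies in Econometric Method*. Wiley.

Varchenko, A. (1995). Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Mathematica*, 97.
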